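\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Tight Bounds for Privacy-Utility Trade-off with Per-letter Privacy Constraints and the Cost of Hidden Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much information can be disclosed about useful data $Y$ when every output letter must keep the posterior of the private data $X$ within $\ell_1$ distance $\epsilon$ of its prior. Earlier bounds for this problem are aimed at small $\epsilon$. When the private data is observable, we give an explicit formula that determines the trade-off within $1.59$ nats, for every finite source and every $\epsilon$. For $n$ independent copies of a source, we determine the trade-off up to $O(1)$ when the private data is observable and up to $O(\ln(n/\epsilon))$ when it is hidden. At fixed $\epsilon$, hiding the private data costs $(1-\epsilon/2)\sqrt{V_2\,n\ln n}+O(\sqrt n)$ nats, where $V_2$ is the conditional variance of the information density given $Y$. We also solve the weighted version of the problem. Finally, when $X$ is a deterministic function of $Y$, we find the exact trade-off for all $\epsilon\le 2\min P_X$.
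\end{abstract}

\section{Introduction}

Information theoretic privacy mechanisms have been designed under many notions of leakage. In \cite{funnel}, both leakage and utility are measured by mutual information. In \cite{perfect}, the best utility under perfect privacy is found by a linear program, and in \cite{total} the leakage is measured by the average total variation distance. In \cite{shkel}, functional representations are used to bound the utility under perfect privacy, and in \cite{mi} this approach is carried over to bounded mutual information. In \cite{local}, an $\ell_1$ constraint is imposed on each output letter and the problem is approximated for small leakage. In \cite{multi}, that approximation is extended to letter-dependent budgets.

We consider an agent who releases a random variable (RV) $U$ in order to inform a user about useful data $Y$, while protecting correlated private data $X$. In the first scenario the private data is hidden, so $U$ is generated from $Y$ alone. In the second scenario $U$ is generated from $(X,Y)$. When every posterior of $X$ must be within $\ell_1$ distance $\epsilon$ of $P_X$, the largest values of $I(Y;U)$ in the two scenarios are denoted by $g^2_\epsilon$ and $h^2_\epsilon$. When the distance is weighted by the probability of the letter, they are denoted by $g^1_\epsilon$ and $h^1_\epsilon$.

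Our starting point is the work of Zamani, Oechtering and Skoglund \cite{source}, see also \cite{journal}, where these four functions are bounded. In \cite[Theorem~3]{source} it is shown that
\begin{equation}\label{old}
g^2_\epsilon(P_{XY})\le h^2_\epsilon(P_{XY})\le H(Y|X)+\frac{\epsilon^2}{\min P_X},
\end{equation}
and $g^2_\epsilon$ is approximated when $\epsilon$ is below a threshold that depends on the source. For $n$ independent copies of a source, the right side of \eqref{old} exceeds the trivial bound $nH(Y)$ unless $\epsilon$ is exponentially small.

The case $\epsilon=0$ of the second scenario is now well understood through channel simulation. The loss $H(Y)-h^2_0$ is at least a quantity called the functional information \cite{sfrl,fsw}, and it exceeds this quantity by at most one nat \cite{ring,fi}. Further refinements are given in \cite{li}. For memoryless sources the logarithmic term of the loss is found in \cite{sw,fsw}. We are not aware of a comparable result for positive per-letter leakage in either scenario.

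In this work, we first determine $h^2_\epsilon$ within an absolute constant for all sources and all $\epsilon$ (Theorem~\ref{thm:h}). We then treat memoryless sources in both scenarios, uniformly in $\epsilon$ (Theorem~\ref{thm:iid}). For a fixed $\delta=\epsilon/2\in(0,1)$ and $V_2>0$ the results read
\begin{align*}
h^2_\epsilon(P^n_{XY})&=nH(Y|X)+\delta nI(X;Y)+\sqrt{n(V_1+V_2)}\,\psi(\delta)-\tfrac{1-\delta}{2}\ln n+O(1),\\
g^2_\epsilon(P^n_{XY})&=nH(Y|X)+\delta nI(X;Y)-(1-\delta)\sqrt{V_2\,n\ln n}+\sqrt{nV_1}\,\psi(\delta)+o(\sqrt n).
\end{align*}
Here $V_1$ and $V_2$ are the two parts of the variance of the information density in \eqref{V}, and $\psi(\delta)$ is the Gaussian density at its $\delta$-quantile. Next, we find $g^1_\epsilon$ and $h^1_\epsilon$ exactly, which corrects a bound in \cite[Theorem~2]{source} (Theorem~\ref{thm:w}). Finally, we sharpen \eqref{old} for small leakage to a bound that is attained when $X$ is a function of $Y$ (Theorem~\ref{thm:det}).

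Related asymptotic terms are known in other problems. Discarding the most expensive $\delta$-fraction of outcomes, and the resulting term $\psi(\delta)$, appear in variable-length compression with errors \cite{kpv}; see also \cite{yagi} for variable-length resolvability. A term of order $\sqrt{n\ln n}$ arises in channel coding under a long-term power constraint \cite{power}. Other borrowed ideas are credited where they are used.

\section{System Model and Problem Formulation}

The alphabets $\cX$ and $\cY$ are finite, and $P_X$ and $P_Y$ have positive entries. Unlike \cite{source}, we assume nothing about the relative sizes of the alphabets or the rank of $P_{X|Y}$. Logarithms are natural, and $\eta(t)=-t\ln t$. Let $d(P,Q)=\sum_x|P(x)-Q(x)|$ and $\TV=d/2$. The design problems of \cite{source} are
\begin{align}
h^1_\epsilon(P_{XY})&=\sup\big\{I(Y;U):\ P_U(u)\,d(P_{X|U=u},P_X)\le\epsilon\ \ \forall u\big\},\\
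h^2_\epsilon(P_{XY})&=\sup\big\{I(Y;U):\ d(P_{X|U=u},P_X)\le\epsilon\ \ \forall u\big\},
\end{align}
where the suprema are over kernels $P_{U|XY}$. The functions $g^1_\epsilon$ and $g^2_\epsilon$ are obtained by adding the Markov chain $X-Y-U$. All four equal $H(Y)$ when $\epsilon\ge2$. We therefore take $0\le\epsilon<2$ and write
\[
\delta=\epsilon/2,\qquad \rho=1-\delta .
\]
The information density is $\imath(x;y)=\ln\frac{P_{X|Y}(x|y)}{P_X(x)}$. We put $I=I(X;Y)$ and
\begin{equation}\label{V}
V_1=\mathrm{Var}\big(\E[\imath(X;Y)|Y]\big),\qquad V_2=\E\big[\mathrm{Var}(\imath(X;Y)|Y)\big].
\end{equation}
The standard normal distribution function and density are $\Phi$ and $\varphi$. The function $\psi(t)=\varphi(\Phi^{-1}(t))$, with $\psi(0)=\psi(1)=0$, is concave and satisfies $\psi(t)=\psi(1-t)$.

We describe mechanisms by the beliefs they induce. A \emph{posterior} is a random distribution $Q$ on $\cX\times\cY$ with $\E Q=P_{XY}$. It is \emph{blind} if $Q(x,y)=Q_Y(y)P_{X|Y}(x|y)$, and it is \emph{$\delta$-private} if $\TV(Q_X,P_X)\le\delta$, in both cases almost surely. The following reduction is standard, cf. \cite{perfect,total}.

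\begin{proposition}\label{prop:post}
The loss $H(Y)-h^2_\epsilon$ is the minimum of $\E H(Q_Y)$ over $\delta$-private posteriors, and it is attained with $|\mathcal U|\le|\cX||\cY|$. The same holds for $H(Y)-g^2_\epsilon$, with blind posteriors and $|\mathcal U|\le|\cY|$.
\end{proposition}
\begin{proof}
A mechanism gives the posterior $Q=P_{XY|U}$, with $\E H(Q_Y)=H(Y|U)$. Conversely, a finitely valued posterior gives a mechanism by Bayes' rule. Blindness is equivalent to $X-Y-U$. The allowed values of $Q$ form a polytope. Splitting each value into vertices preserves $\E Q$ and, by concavity, does not increase $\E H(Q_Y)$. This leaves a linear program in the weights of the vertices, with equality constraints $\E Q=P_{XY}$, or $\E Q_Y=P_Y$ in the blind case. A basic optimal solution has the stated support size.
\end{proof}

The next proposition passes from an average constraint to a per-letter one. It pools letters in pairs, a device used for Bayesian persuasion in \cite{pool}.

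\begin{proposition}\label{prop:pair}
Let $Q$ be a finitely valued posterior with $\E\,\TV(Q_X,P_X)\le\delta$. There is a $\delta$-private posterior $Q'$ with $\E H(Q'_Y)\le\E H(Q_Y)+\ln2$, which is blind if $Q$ is blind.
\end{proposition}
\begin{proof}
Let $Q^u$ be the values of $Q$. The probability vectors $\theta$ with $\sum_u\theta_u\TV(Q^u_X,P_X)\le\delta$ form a simplex cut by one half-space, so each vertex has at most two non-zero entries. Write the law of $Q$ as the mean of a random vertex $\theta$, and set $Q'=\sum_u\theta_uQ^u$. By convexity $Q'$ is $\delta$-private. Moreover, $H(Q'_Y)\le\sum_u\theta_uH(Q^u_Y)+\ln 2$.
\end{proof}

\section{Main Results}

We first define the quantity that governs the second scenario. Let $\nu$ be the product of counting measure and Lebesgue measure on $\cY\times[0,1]$. For $z=(y,t)$ put
\[
S_z=\{x:P_{Y|X}(y|x)>t\},\qquad w(z)=P_X(S_z).
\]
Since $\int_0^1w(y,t)\,dt=P_Y(y)$, the function $w$ is a probability density with respect to $\nu$. Let $(Y,T)$ have this density, and let $J=-\ln w(Y,T)$. The RV $J$ takes at most $|\cX||\cY|$ values, and $\E J$ is the functional information of \cite{ring}. With $q_J$ the quantile function of $J$, define
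\begin{equation}\label{F}
F_\delta=\int_0^{1-\delta}q_J(p)\,dp .
\end{equation}
It can be computed by sorting.

Because $\nu$ has no atoms, we can fix a number $\lambda$ and a set $\Lambda\subset\{w>0\}$ with $\int_\Lambda w\,d\nu=\rho$ such that $J\le\lambda$ on $\Lambda$ and $J\ge\lambda$ outside $\Lambda$. Then
\begin{equation}\label{Fdual}
F_\delta=\int_\Lambda\eta(w)\,d\nu=\lambda\rho-\E(\lambda-J)^+ .
\end{equation}
We also use
\[
r(x)=\nu\{z\in\Lambda:x\in S_z\},\qquad \pi=P_X\{x:r(x)>0\},\qquad \omega=\min\{\rho,\max_yw(y,0)\}.
\]
Note that $0\le r(x)\le1$ and $\sum_xP_X(x)r(x)=\rho$.

The first lemma extends the converse of \cite[Proposition~1]{sfrl} to positive leakage. Its rearrangement step is related to the proof of \cite[Theorem~4]{fi}.

\begin{lemma}\label{lem:conv}
Every $\delta$-private posterior satisfies $\E H(Q_Y)\ge F_\delta+\eta(\delta+\omega)-\eta(\omega)$.
\end{lemma}
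\begin{proof}
The measure $\min(Q_X,P_X)$ has mass at least $\rho$. Scale it down to a measure $\mu$ of mass exactly $\rho$, and define
\[
A(x,y)=\mu(x)\frac{Q(x,y)}{Q_X(x)},\qquad W_y=\sum_xA(x,y),
\]
with $0/0=0$. Then $A\le Q$, $A(x,y)\le P_X(x)$ and $\sum_yW_y=\rho$. Almost surely $Q$ vanishes wherever $P_{XY}$ does, so $W_y\le\omega$.

The vector $Q_Y-W$ is non-negative and has sum $\delta$. By concavity, $H(Q_Y)$ is smallest when this vector has a single non-zero entry. Since $\eta(v+\delta)-\eta(v)$ is non-increasing in $v$,
\begin{equation}\label{c1}
H(Q_Y)\ge\sum_y\eta(W_y)+\eta(\delta+\omega)-\eta(\omega).
\end{equation}

Fix $y$ and $c\ge0$, and let $p=\Pp(W_y>c)$. The two upper bounds on $A$ give
\[
\E[W_y\one\{W_y>c\}]\le\sum_xP_X(x)\min\{p,P_{Y|X}(y|x)\}=\int_0^pw(y,t)\,dt .
\]
Subtracting $cp$ shows that $\E(W_y-c)^+\le\int_0^1(w(y,t)-c)^+dt$. The function $\phi(v)=v(\lambda+\ln v)^+$ is convex and non-decreasing with $\phi(0)=0$, so it is a non-negative mixture of the functions $(v-c)^+$, $c\ge0$. Hence
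\[
\sum_y\E\phi(W_y)\le\int\phi(w)\,d\nu=\E(\lambda-J)^+ .
\]
As $\eta(v)\ge\lambda v-\phi(v)$, \eqref{Fdual} gives $\sum_y\E\eta(W_y)\ge F_\delta$. Now take expectations in \eqref{c1}.
\end{proof}

For achievability we split $P_{XY}$ into two parts. On the part that belongs to $\Lambda$ we run a continuous-time version of the ring toss code of \cite{ring}, with an acceptance rate that now depends on $x$. The other part is represented by a single value of $Y$. Every letter contains the two parts in the fixed proportions $\rho$ and $\delta$, and this gives the per-letter guarantee.

\begin{lemma}\label{lem:ach}
There is a $\delta$-private posterior with $\E H(Q_Y)\le F_\delta+\eta(\delta)+\rho\ln(e\pi/\rho)$.
\end{lemma}
\begin{proof}
Define
\[
A(x,y)=P_X(x)\int_0^1\one\{(y,t)\in\Lambda,\ x\in S_{(y,t)}\}\,dt,\qquad B=P_{XY}-A .
\]
These are non-negative measures of masses $\rho$ and $\delta$. Let $\{(z_i,s_i)\}$ be a Poisson process on $\Lambda\times(0,\infty)$ with intensity $d\nu\,ds$. Assign each $x$ with $r(x)>0$ to the point with the smallest $s_i$ among those with $x\in S_{z_i}$, and let $\hat y(x)$ be the $\cY$-coordinate of that point. Then $\Pp(\hat y(x)=y)=A(x,y)/(P_X(x)r(x))$. Draw $Y_0\sim B_Y/\delta$ and put
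\[
Q(x,y)=P_X(x)r(x)\one\{y=\hat y(x)\}+\delta\,\frac{B(x,y)}{B_Y(y)}\one\{y=Y_0\},
\]
omitting the last term if $\delta=0$. This is a probability distribution with mean $A+B=P_{XY}$. Both $Q_X$ and $P_X$ dominate the measure $P_X(x)r(x)$, which has mass $\rho$. Thus $Q$ is $\delta$-private.

Let $\mu_i$ be the sum of $P_X(x)r(x)$ over all $x$ assigned to point $i$. Subadditivity of $\eta$ gives $H(Q_Y)\le\eta(\delta)+\sum_i\eta(\mu_i)$. A point inserted at $(z,s)$ receives a given $x\in S_z$ with $r(x)>0$ with probability $e^{-r(x)s}$. Its expected mass is therefore
\[
\bar\mu(z,s)=\sum_{x\in S_z}P_X(x)r(x)e^{-r(x)s}.
\]
By the Mecke formula \cite[Theorem~4.1]{last}, the expectation of a sum over the points equals the integral, against the intensity, of the expected contribution of an inserted point. Together with Jensen's inequality this gives $\E\sum_i\eta(\mu_i)\le\iint\eta(\bar\mu)\,ds\,d\nu$, where the integral is over $\Lambda\times(0,\infty)$.

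A letter $x$ with $r(x)=0$ belongs to $S_z$ only for a null set of $z\in\Lambda$. Hence
\[
\int_0^\infty\bar\mu(z,s)\,ds=w(z)\ \text{ for almost every }z\in\Lambda,\qquad \iint s\,\bar\mu\,ds\,d\nu=\pi .
\]
The function $q(z,s)=w(z)\frac\rho\pi e^{-\rho s/\pi}$ has the same integral as $\bar\mu$, namely $\rho$. By Gibbs' inequality and \eqref{Fdual},
\[
\iint\eta(\bar\mu)\,ds\,d\nu\le\iint\bar\mu\ln\frac1q\,ds\,d\nu=F_\delta+\rho\ln\frac\pi\rho+\rho .\qedhere
\]
\end{proof}

\subsection{Lower and upper bounds on $h^2_\epsilon(P_{XY})$}

\begin{theorem}\label{thm:h}
For every $P_{XY}$ and every $0\le\epsilon<2$,
\begin{equation}\label{main}
F_\delta+\eta(\delta+\omega)-\eta(\omega)\ \le\ H(Y)-h^2_\epsilon(P_{XY})\ \le\ F_\delta+\eta(\delta)+\rho\ln\frac{e\pi}{\rho}.
\end{equation}
In particular,
\begin{equation}\label{main2}
H(Y)-F_\delta-\rho-\eta(\rho)-\eta(\delta)\ \le\ h^2_\epsilon(P_{XY})\ \le\ H(Y)-F_\delta+\eta(\rho),
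\end{equation}
and the two sides of \eqref{main2} differ by less than $1.59$ nats. For every rational $\delta$, some source attains the left inequality in \eqref{main}. For every $\delta\in(0,1)$, there are sources that come arbitrarily close to equality in the right one.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:post} and Lemmas~\ref{lem:conv} and~\ref{lem:ach} give \eqref{main}. Using $\omega\le\rho$ and $\pi\le1$ gives \eqref{main2}. The gap $\rho+2\eta(\rho)+\eta(1-\rho)$ is concave in $\rho$. It is largest when $\rho^2=1-\rho$, where it equals $\rho-2\ln\rho<1.59$. The statements on tightness are proved in Appendix~A.
\end{proof}

\begin{remark}
At $\epsilon=0$, \eqref{main} is the known bound $F_0\le H(Y)-h^2_0\le F_0+1$ of \cite{sfrl,ring}. For $\epsilon>0$ we have $F_\delta\le\rho F_0$. Hence the lower bound in \eqref{main2} exceeds $h^2_0$ by at least $\delta F_0-1-\ln2$, which is unbounded over sources.
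\end{remark}

\subsection{Lower and upper bounds on $g^2_\epsilon(P_{XY})$}

In the first scenario the agent cannot see which pairs $(x,y)$ are expensive to protect. It must decide from $Y$ alone how many nats $K$ to withhold. For $\alpha\ge0$ let
\[
G_\alpha=\inf\big\{\E K:\ K\ge0,\ X-Y-K,\ \Pp(\imath(X;Y)>K)\le\alpha\big\}.
\]
Let $\imath_{\max}\ge0$ be the largest value of $\imath$. Replacing $K$ by $\imath_{\max}$ with probability $2\gamma/(\delta+\gamma)$ shows that
\begin{equation}\label{Gcont}
0\le G_{\delta-\gamma}-G_{\delta+\gamma}\le 2\gamma\,\imath_{\max}/\delta,\qquad 0<\gamma\le\delta .
\end{equation}
The next proposition is our tool for the first scenario. Its achievability part is a variable-rate form of the usual soft covering argument \cite{hayashi,cuff}.

\begin{proposition}\label{prop:g}
For every $P_{XY}$ and $0<\gamma\le\delta$,
\[
G_{\delta+\gamma}-\ln\frac1\gamma\ \le\ H(Y)-g^2_\epsilon(P_{XY})\ \le\ G_{\delta-\gamma}+\ln\frac{10}{\gamma^2}.
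\]
\end{proposition}
\begin{proof}
Let $U$ be feasible and put $K=-\ln(\gamma P_{Y|U}(Y|U))$. Then $X-Y-K$ holds and $\E K=H(Y|U)+\ln(1/\gamma)$. The Markov chain gives $P_{X|U}(x|u)\ge P_{Y|U}(y|u)P_{X|Y}(x|y)$. Thus $\imath(X;Y)>K$ implies that $(X,U)$ lies in the set $\{(x,u):P_X(x)<\gamma P_{X|U}(x|u)\}$. This set has probability at most $\gamma$ under $P_XP_U$, and hence at most $\delta+\gamma$ under $P_{XU}$. The left inequality follows.

For the right inequality, take $K$ feasible for $G_{\delta-\gamma}$ and replace it by $\lceil\min(K,\imath_{\max})\rceil$. This keeps it feasible and increases its mean by at most $1$. For each $k$ with $p_k=\Pp(K=k)>0$, let $M_k=\lceil p_ke^k/(4\gamma^2)\rceil$, and draw $Y_{k1},\dots,Y_{kM_k}$ from $P_{Y|K=k}$, all independently. Let $Q$ be the blind posterior with
\[
Q_Y(y)=\sum_k\sum_{j=1}^{M_k}\frac{p_k}{M_k}\one\{y=Y_{kj}\}.
\]
By subadditivity of $\eta$ and Jensen's inequality,
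\[
H(Q_Y)\le\sum_kp_k\ln\frac{M_k}{p_k}\le\E K+\sum_kp_k\ln\Big(\frac1{4\gamma^2}+\frac{e^{-k}}{p_k}\Big)\le\E K+\ln\Big(\frac1{4\gamma^2}+\frac e{e-1}\Big).
\]

Write $Q_X(x)=\sum_{k,j}\frac{p_k}{M_k}P_{X|Y}(x|Y_{kj})=R(x)+R'(x)$, where $R(x)$ collects the terms with $\imath(x;Y_{kj})\le k$. Then $\E\sum_xR'(x)=\Pp(\imath(X;Y)>K)\le\delta-\gamma$. The terms of $R(x)$ are independent and lie in $[0,4\gamma^2P_X(x)]$, and $\E R(x)\le P_X(x)$. Hence $\mathrm{Var}\,R(x)\le4\gamma^2P_X(x)^2$, and
\[
\E\,\TV(Q_X,P_X)\le\sum_x\E\big(R(x)-\E R(x)\big)^++\delta-\gamma\le\frac12\sum_x\sqrt{\mathrm{Var}\,R(x)}+\delta-\gamma\le\delta .
\]
Apply Proposition~\ref{prop:pair}, and use $2e\big(\frac14+\frac e{e-1}\big)<10$ and $\gamma<1$.
\end{proof}

\subsection{Memoryless sources}

Let $P^n_{XY}$ be the law of $n$ independent copies of $(X,Y)$. When $V_2>0$, define
\begin{equation}\label{Gamma}
\Gamma_n(\delta)=\inf\Big\{\beta\big(nI+s\sqrt{nV_2}\big)-\sqrt{nV_1}\,\psi(\beta):\ 0\le\beta\le1,\ s\ge0,\ \beta\,\Phi(s)\ge1-\delta\Big\}.
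\end{equation}
Here $\beta$ is the probability that the agent protects the sequence it sees, and $s$ is its safety margin against the fluctuations of the information density that it cannot see.

\begin{theorem}\label{thm:iid}
For every $P_{XY}$, the following hold as $n\to\infty$, with constants that do not depend on $\epsilon$.

(i) For $0\le\epsilon<2$,
\[
h^2_\epsilon(P^n_{XY})=nH(Y|X)+\delta nI+\sqrt{n(V_1+V_2)}\,\psi(\delta)-\one\{V_2>0\}\,\frac{\rho}{2}\ln n+O(1).
\]

(ii) For $0<\epsilon<2$,
\[
g^2_\epsilon(P^n_{XY})=\begin{cases}nH(Y)-\Gamma_n(\delta)+O(\ln(n/\delta)),&V_2>0,\\ h^2_\epsilon(P^n_{XY})+O(\ln(n/\delta)),&V_2=0.\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{corollary}\label{cor}
Let $V_2>0$. For fixed $0<\epsilon<2$,
\begin{equation}\label{cor1}
g^2_\epsilon(P^n_{XY})=nH(Y|X)+\delta nI-\rho\sqrt{V_2\,n\ln n}+\sqrt{nV_1}\,\psi(\delta)+O\big(\sqrt{n/\ln n}\big).
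\end{equation}
Uniformly over $0<\delta\le1/(\sqrt n\ln n)$,
\begin{equation}\label{cor2}
g^2_\epsilon(P^n_{XY})=nH(Y|X)-\sqrt{nV_2}\,\Phi^{-1}(1-\delta)+O(\ln(n/\delta)).
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~C.
\end{proof}

Thus, at any fixed positive leakage, the two scenarios have the same utility per symbol. Access to the private data is worth $\rho\sqrt{V_2\,n\ln n}+O(\sqrt n)$ nats if $V_2>0$, and $O(\ln n)$ nats if $V_2=0$.

\begin{remark}
When $\epsilon$ is exponentially small in $n$, the error in Theorem~\ref{thm:iid}(ii) is of order $n$. We do not determine the rate of $g^2_\epsilon$ in that regime. Part (i) has no such restriction.
\end{remark}

\subsection{The functions $g^1_\epsilon(P_{XY})$ and $h^1_\epsilon(P_{XY})$}

The weighted criterion restricts the agent only if the number of output letters is limited. Let $g^1_{\epsilon,N}$ and $h^1_{\epsilon,N}$ be the weighted problems under the additional constraint $|\mathcal U|\le N$.

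\begin{theorem}\label{thm:w}
For every $P_{XY}$ and $\epsilon>0$ we have $g^1_\epsilon=h^1_\epsilon=H(Y)$. Moreover,
\[
g^2_{(N-|\cY|)\epsilon}\le g^1_{\epsilon,N}\le g^2_{N\epsilon}+\ln2,\qquad h^2_{(N-|\cX||\cY|)\epsilon}\le h^1_{\epsilon,N}\le h^2_{N\epsilon}+\ln2,
\]
where each lower bound applies when its subscript is positive.
\end{theorem}
\begin{proof}
Let $U=(Y,R)$, where $R$ is independent of $(X,Y)$ and uniform on $\lceil2/\epsilon\rceil$ values. Every letter has weighted leakage at most $2P_U(u)\le\epsilon$, and $I(Y;U)=H(Y)$.

With $N$ letters, summing the constraints gives $\E\,d(P_{X|U},P_X)\le N\epsilon$. The upper bounds follow from Proposition~\ref{prop:pair}. For the lower bounds, let $N'$ be $N-|\cY|$ or $N-|\cX||\cY|$, and take the optimal $U$ of Proposition~\ref{prop:post} at leakage $N'\epsilon$. Split each letter $u$ into $\lceil N'P_U(u)\rceil$ equally likely copies. The utility is unchanged and there are at most $N$ letters. Each has probability at most $1/N'$, and hence weighted leakage at most $\epsilon$.
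\end{proof}

\begin{remark}
In \cite[Theorem~2]{source} it is stated that $g^1_\epsilon\le H(Y|X)+\epsilon|\cX||\cY|/\min P_X$. By Theorem~\ref{thm:w}, this fails for small $\epsilon>0$ whenever $I>0$. The reason is that the reduction to $|\mathcal U|\le|\cY|$ in \cite[Proposition~5]{source} does not preserve the weighted constraint. The bound remains valid for $g^1_{\epsilon,|\cY|}$.
\end{remark}

\subsection{Special case: $X$ is a deterministic function of $Y$}

For very small leakage an additive constant is too coarse, and \eqref{old} can be smaller than the upper bound in \eqref{main2}. The next result improves \eqref{old} for every source and every $\epsilon>0$. Assume $|\cX|\ge2$, let $p_1\le p_2$ be the two smallest entries of $P_X$, and put
\[
\xi(t)=-\frac{\eta(1+t)+\eta((1-t)^+)}{t},\qquad t>0 .
\]

\begin{theorem}\label{thm:det}
For every $P_{XY}$ and $0<\epsilon<2$,
\begin{equation}\label{det}
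g^2_\epsilon\le h^2_\epsilon\le H(Y|X)+\frac\delta2\Big[\xi\Big(\frac\delta{p_1}\Big)+\xi\Big(\frac\delta{p_2}\Big)\Big]\le H(Y|X)+\frac{\ln2}{2}\cdot\frac{\epsilon^2}{\min P_X}.
\end{equation}
If $H(X|Y)=0$ and $\epsilon\le2p_1$, the first two inequalities are equalities. The constant $(\ln 2)/2$ cannot be reduced.
\end{theorem}
\begin{proof}
For $t\le1$ we have $\xi(t)=\sum_{j\ge1}t^{2j-1}/(j(2j-1))$, and for $t\ge1$ we have $\xi(t)=(1+1/t)\ln(1+t)$. Hence $\xi$ is increasing and $\xi(t)\le2t\ln2$, which gives the last inequality.

Since $I(Y;U)\le H(Y|X)+I(X;U)$, it remains to bound $I(X;U)$. Fix $x$, and let $p=P_X(x)$, $\Delta=P_{X|U}(x|U)-p$ and $\delta'=\min(p,\delta)$. Then $\E\Delta=0$ and $-\delta'\le\Delta\le\delta$. The numbers $\tau_x=\E\Delta^+=\E\Delta^-$ satisfy $\tau_x\le\delta/2$ and $\sum_x\tau_x\le\delta$. The function $\zeta(v)=\eta(p)-\eta(p+v)$ is convex and vanishes at $0$, so
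\[
\E\zeta(\Delta)\le\tau_x\Big[\frac{\zeta(\delta)}\delta+\frac{\zeta(-\delta')}{\delta'}\Big]=\tau_x\,\xi(\delta/p).
\]
The sum over $x$ of the left side is $I(X;U)$. The sum of the right side is largest when $\tau_x=\delta/2$ at the two least likely letters. This proves \eqref{det}.

Now let $H(X|Y)=0$ and $\delta\le p_1$. Obtain $Q_X$ from $P_X$ by moving mass $\delta$ between the two least likely letters, in a uniformly random direction. Independently draw $Y_x\sim P_{Y|X=x}$ for every $x$, and put $Q(x,y)=Q_X(x)\one\{y=Y_x\}$. This posterior is $\delta$-private. Because $Y$ determines $X$, it is blind and $H(Q_Y)=H(Q_X)$. Its utility is
\[
H(Y)-\E H(Q_X)=H(Y|X)+\frac\delta2\big[\xi(\delta/p_1)+\xi(\delta/p_2)\big].
\]
If $\delta=p_1=p_2$, the last inequality in \eqref{det} is an equality as well.
\end{proof}

\subsection{Example}

The first example of \cite{source} has $P_X=(0.9,0.1)$. At $\epsilon=0.2$, the bound \eqref{old} is $H(Y|X)+0.4$, while \eqref{det} gives $H(Y|X)+0.075$.

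Next, let $Y$ be a uniform bit, and let $X$ equal $Y$ or an erasure symbol, each with probability $1/2$. Then $I=H(Y|X)=\frac12\ln2$, $V_1=0$ and $V_2=\frac14(\ln2)^2$. For $n$ copies, the last term of \eqref{old} is $4^n\epsilon^2$. For fixed $0<\epsilon<2$ our results give, in bits,
\begin{align*}
h^2_\epsilon(P^n_{XY})&=\tfrac{1+\delta}2\,n+\tfrac{\psi(\delta)}2\sqrt n-\tfrac{1-\delta}2\log_2n+O(1),\\
g^2_\epsilon(P^n_{XY})&=\tfrac{1+\delta}2\,n-\tfrac{1-\delta}2\sqrt{n\ln n}+O\big(\sqrt{n/\ln n}\big).
\end{align*}
If the roles of $X$ and $Y$ are exchanged, then $V_2=0$ and the two scenarios differ by only $O(\ln n)$.

\section*{Appendix A}

\emph{Left inequality in \eqref{main}.} Let $X=Y$ be uniform on $k$ letters, with $k\delta$ an integer. Then $F_\delta=\rho\ln k$ and $\omega=1/k$. Choose $k\delta$ letters uniformly at random, and move all their mass to one other uniformly chosen letter. The resulting posterior is $\delta$-private. Its entropy is $(\rho-1/k)\ln k+\eta(\delta+1/k)$, which equals the left side of \eqref{main}.

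\emph{Right inequality in \eqref{main}.} Let $X'$ be a uniform $k$-element subset of $\{1,\dots,l\}$, and let $Y'$ be uniform on $X'$. With probability $\rho$, let $(X,Y)=(X',Y')$. With probability $\delta$, let $X=Y$ be uniform on a set $\mathcal M$ of $M$ new letters. In these two cases $J$ equals $\ln(l/(\rho k))$ and $\ln(M/\delta)$, respectively. For large $M$ we therefore have $\pi=\rho$, and the right side of \eqref{main} is
\begin{equation}\label{A1}
\eta(\delta)+\eta(\rho)+\rho\big(\ln(l/k)+1\big).
\end{equation}

Let $Q$ be optimal, and put $C_M=\sum_{x\in\mathcal M}\min\{Q_X(x),\delta/M\}$. Since $\eta'\ge-1$ on $(0,1]$, we have $H(Q_Y)\ge C_M\ln(M/\delta)-1$. As \eqref{A1} does not depend on $M$, it follows that $\E C_M\to0$ as $M\to\infty$. The privacy constraint $\sum_x\min\{Q_X(x),P_X(x)\}\ge\rho$ gives $\sum_{x\notin\mathcal M}(P_X(x)-Q_X(x))^+\le C_M$. Using $\E Q_X=P_X$, we obtain
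\[
\E\sum_{x\notin\mathcal M}|Q_X(x)-\rho P_{X'}(x)|\le2\E C_M\to0 .
\]
Merge the letters of $\mathcal M$ into one, which can only decrease entropy. The remaining alphabets do not depend on $M$, so continuity and compactness give
\[
\liminf_{M\to\infty}\E H(Q_Y)\ge\eta(\delta)+\eta(\rho)+\rho H^*,
\]
where $H^*$ is the least entropy of an RV $\tilde Y$ that satisfies $\tilde Y\in X'$ almost surely.

The total probability of any $j$ values of $\tilde Y$ is at most the probability that $X'$ meets a given $j$-element set, which is $\Pp(\min X'\le j)$. By majorization, $H^*\ge H(\min X')$. Let $l\to\infty$ with $k/l=p$ fixed. Then $\min X'$ converges in law to a geometric RV, and Fatou's lemma gives $\liminf H^*\ge\ln(1/p)+\eta(1-p)/p$. Finally, $\eta(1-p)/p\to1$ as $p\to0$. Hence the optimum comes arbitrarily close to \eqref{A1}.

\section*{Appendix B}

We use two published results. Let $\Sigma_k$ be a sum of $k$ i.i.d. bounded RVs with mean zero and variance $v$.
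\begin{itemize}
\item \emph{Mean central limit theorem} \cite{goldstein}. The $L^1$ distance between the quantile functions of $\Sigma_k$ and $\mathcal N(0,kv)$, that is, their Wasserstein distance, is bounded uniformly in $k$.
\item \emph{Strong approximation} \cite{kmt}. There are $C,c>0$, depending only on the law of the summands, such that for each $k\ge 1$ one can couple $\Sigma_k$ with a standard normal $Z$ so that $\Pp(|\Sigma_k-\sqrt{kv}Z|>C\ln k+t)\le Ce^{-ct}$ for all $t\ge0$.
\end{itemize}
In this appendix $J$, $F$ and $G$ refer to $P^n_{XY}$. Write
\[
\imath_n=\sum_{i=1}^n\imath(X_i;Y_i),\qquad m=nI,\qquad a=\sqrt{nV_1},\qquad b=\sqrt{nV_2}.
\]
Let $D(y)$ and $v(y)$ be the mean and variance of $\imath(X;Y)$ given $Y=y$, and let $\sigma^2=\sum_iv(Y_i)$. Note that $V_2>0$ implies $I>0$.

\subsubsection*{Proof of (i)}
Let $E$ be an independent unit exponential RV, and put $T=P_{Y^n|X^n}(Y^n|X^n)e^{-E}$. Then $(Y^n,T)$ has density $w$. Let $\Theta=\ln(T/P_{Y^n}(Y^n))=\imath_n-E$, and let $f$ be its conditional density given $Y^n$. A change of variables gives $f(\Theta|Y^n)=e^\Theta w(Y^n,T)$. Therefore
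\begin{equation}\label{B1}
J=\imath_n-E-\ln f(\Theta|Y^n),\qquad f(\theta|y^n)=\E\big[e^{\theta-\imath_n}\one\{\imath_n>\theta\}\,\big|\,Y^n=y^n\big]\le1 .
\end{equation}
The mean of $J-\imath_n$ is studied in \cite{fsw}. Because of the truncation in \eqref{F}, we need to control this difference in $L^1$.

If $V_2=0$, then $\imath_n$ is a function of $Y^n$, so $f(\Theta|Y^n)=e^{-E}$ and $J=\imath_n$.

If $V_2>0$, let $L=-\ln f(\Theta|Y^n)-\frac12\ln n$. The Gaussian bound on differential entropy and Jensen's inequality give
\[
\E L\le\tfrac12\ln\big(2\pi e(nV_2+1)\big)-\tfrac12\ln n=O(1).
\]
When $\sigma^2\ge nV_2/2$, the Berry--Esseen theorem shows that, given $Y^n$, the sum $\imath_n$ falls in any unit interval with probability $O(n^{-1/2})$. Summing over the intervals $(\theta+j,\theta+j+1]$, $j\ge0$, in \eqref{B1} gives $f=O(n^{-1/2})$. So $L$ is bounded below by a constant on this event. By Hoeffding's inequality the complementary event has exponentially small probability, and there $L\ge-\frac12\ln n$. Hence $\E L^-=O(1)$ and $\E|L|=\E L+2\E L^-=O(1)$.

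In both cases $\E\big|J-\imath_n-\frac12\one\{V_2>0\}\ln n\big|=O(1)$. The $L^1$ distance between two quantile functions is at most the mean absolute difference under any coupling. With the mean central limit theorem we obtain, uniformly in $\delta$,
\[
F_\delta=\rho\big(m+\tfrac12\one\{V_2>0\}\ln n\big)+\sqrt{a^2+b^2}\int_0^\rho\Phi^{-1}(p)\,dp+O(1).
\]
The integral equals $-\psi(\delta)$, and (i) follows from \eqref{main2}.

\subsubsection*{Proof of (ii)}
Put $\gamma=\delta/n$. By \eqref{Gcont}, $G_{\delta-\gamma}-G_{\delta+\gamma}=O(1)$. Proposition~\ref{prop:g} then gives
\begin{equation}\label{B2}
nH(Y)-g^2_\epsilon(P^n_{XY})=G_\delta+O(\ln(1/\gamma)).
\end{equation}

Suppose that $V_2=0$, so that $J=\imath_n\ge0$ is a function of $Y^n$. Take $K=\imath_n$ on an event of probability $\rho$ on which $\imath_n$ is smallest, breaking ties at random, and take $K=0$ otherwise. This shows that $G_\delta\le F_\delta$. The claim follows from \eqref{B2}, \eqref{main2} and $g^2_\epsilon\le h^2_\epsilon$.

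Now let $V_2>0$. It suffices to prove that, for some $\ell=O(\ln(1/\gamma))$,
\begin{equation}\label{B3}
G_{\delta+\gamma}-\ell-o(1)\le\Gamma_n(\delta)\le G_{\delta-\gamma}+\ell+o(1).
\end{equation}

\emph{Step 1: a Gaussian coupling.} We construct standard normal RVs $Z_1$ and $Z_2$ such that $Z_2$ is independent of $Y^n$, $Z_1$ is conditionally independent of $(X^n,Z_2)$ given $Y^n$, and
\begin{equation}\label{B4}
\Pp(|\imath_n-m-aZ_1-bZ_2|>\ell)\le\gamma .
\end{equation}
Generate $Z_1$ from $Y^n$ by strong approximation of $\sum_iD(Y_i)-m$. Given $Y^n$, let $N_y$ be the number of indices with $Y_i=y$. Independently for each $y$, approximate $\sum_{i:Y_i=y}(\imath(X_i;y)-D(y))$ by $\sqrt{N_yv(y)}\,Z^{(y)}$ in the same way. Set $Z_2=\sigma^{-1}\sum_y\sqrt{N_yv(y)}\,Z^{(y)}$, or use a fresh standard normal RV if $\sigma=0$. Then $Z_2$ is standard normal given $Y^n$.

Each of the following holds outside an event of probability $\gamma/3$, the second by Hoeffding's inequality:
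\[
|\imath_n-m-aZ_1-\sigma Z_2|=O\Big(\ln\frac1\gamma\Big),\qquad |\sigma-b|\le\frac{|\sigma^2-b^2|}{b}=O\Big(\sqrt{\ln\frac1\gamma}\Big),\qquad |Z_2|=O\Big(\sqrt{\ln\frac1\gamma}\Big).
\]
Here we used $\ln n\le\ln(1/\gamma)$. This proves \eqref{B4}.

\emph{Step 2: the left inequality in \eqref{B3}.} Let $(\beta,s)$ be feasible in \eqref{Gamma}, and put
\[
K=\ell+(m+aZ_1+bs)^+\,\one\{Z_1\le\Phi^{-1}(\beta)\}.
\]
Then $X^n-Y^n-K$ holds. By \eqref{B4}, $\Pp(\imath_n\le K)\ge\beta\Phi(s)-\gamma\ge1-\delta-\gamma$. Also,
\[
\E K\le\ell+\beta(m+bs)-a\psi(\beta)+\E(m+aZ_1)^-,
\]
and the last term is $o(1)$.

\emph{Step 3: the right inequality in \eqref{B3}.} Let $K$ be feasible for $G_{\delta-\gamma}$, with finite mean. Generate it from $Y^n$, conditionally independently of $(X^n,Z_1,Z_2)$. Put $K'=K+\ell$ and $S=(K'-m-aZ_1)/b$. Since $Z_2$ is independent of $(K,Z_1)$, \eqref{B4} gives
\[
\E\Phi(S)=\Pp(m+aZ_1+bZ_2\le K')\ge\Pp(\imath_n\le K)-\gamma\ge\rho .
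\]
We remove the negative values of $S$ by defining an event $\mathcal A$ and an RV $S'\ge0$. If $S\ge0$, then $\mathcal A$ occurs and $S'=S$. If $S<0$, then $S'=1$, and $\mathcal A$ occurs with conditional probability $\Phi(S)/\Phi(1)<3/5$. By construction, $\E[\one_{\mathcal A}\Phi(S')]=\E\Phi(S)\ge\rho$. We claim that
\begin{equation}\label{B5}
\E[\one_{\mathcal A}(m+aZ_1+bS')]\le\E K'+o(1),
\end{equation}
uniformly in $K$ and $\delta$.

To see this, condition on $(K,Z_1)$, and take $n$ so large that $b\le m/8$. If $S\ge0$, the conditional mean on the left is $K'$. If $S<0$, it is $(m+aZ_1+b)\Phi(S)/\Phi(1)$, and there are three cases.
\begin{itemize}
\item The event $|aZ_1|>m/8$ contributes $o(1)$ in total, by the Gaussian tail bound.
\item If $|aZ_1|\le m/8$ and $K'\ge3m/4$, the conditional mean is at most $\frac35\cdot\frac54m\le K'$.
\item If $|aZ_1|\le m/8$ and $K'<3m/4$, then $S<-m/(8b)$. The conditional mean is at most $\frac32m\,\Phi(-m/(8b))=o(1)$.
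\end{itemize}
Since $K'\ge0$, this proves \eqref{B5}.

Let $\beta=\Pp(\mathcal A)$ and $s=\E[S'|\mathcal A]$. As $\Phi$ is concave on $[0,\infty)$, we have $\beta\Phi(s)\ge\rho$. Among events of probability $\beta$, the lower tail of $Z_1$ minimizes $\E[\one_{\mathcal A}Z_1]$, so $\E[\one_{\mathcal A}Z_1]\ge-\psi(\beta)$. The left side of \eqref{B5} is therefore at least $\beta(m+bs)-a\psi(\beta)\ge\Gamma_n(\delta)$. Taking the infimum over $K$ completes the proof.

\section*{Appendix C}

We evaluate $\Gamma_n(\delta)$, keeping the notation $m$, $a$, $b$ of Appendix~B.

\emph{Fixed $\delta$.} Take $s=\sqrt{\ln n}$ and $\beta=\rho/\Phi(s)$. Then $\beta=\rho+O(1/\sqrt{n\ln n})$, so
\[
\Gamma_n(\delta)\le\rho\big(m+b\sqrt{\ln n}\big)-a\psi(\rho)+O\big(\sqrt{n/\ln n}\big).
\]
Conversely, every feasible pair has $\beta-\rho\ge\beta\Phi(-s)\ge\rho\Phi(-s)$. Concavity gives $\psi(\beta)\le\psi(\rho)+\psi'(\rho)(\beta-\rho)$, and $a\psi'(\rho)\le m/2$ for large $n$. Hence
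\[
\beta(m+bs)-a\psi(\beta)\ge\rho m-a\psi(\rho)+\rho\Big[bs+\frac m2\Phi(-s)\Big].
\]
The bracket is convex on $s\ge0$. Its minimizer $s_*$ satisfies $\varphi(s_*)=2b/m$, so $s_*^2=\ln n+O(1)$. The bracket is thus at least $bs_*=b\sqrt{\ln n}+O(\sqrt{n/\ln n})$. With Theorem~\ref{thm:iid}(ii) this proves \eqref{cor1}.

\emph{Small $\delta$.} Let $\delta\le1/(\sqrt n\ln n)$ and $s_0=\Phi^{-1}(1-\delta)$. The pair $(1,s_0)$ shows that $\Gamma_n(\delta)\le m+bs_0$. Every feasible pair has $s\ge s_0$ and $\beta\ge\rho/\Phi(s)\ge\rho$. Since $\psi(t)=O(t\sqrt{\ln(1/t)})$ as $t\to0$, we have $\psi(\beta)\le\psi(\delta)=o(n^{-1/2})$, and so $a\psi(\beta)=o(1)$. For $s\ge s_0$ and large $n$,
\[
(m+bs)\varphi(s)\le m\psi(\delta)+b/4<b\,\Phi(s).
\]
Thus $(m+bs)/\Phi(s)$ is increasing on $[s_0,\infty)$, and $\beta(m+bs)\ge\rho(m+bs_0)/\Phi(s_0)=m+bs_0$. Hence $\Gamma_n(\delta)=m+bs_0+o(1)$, which proves \eqref{cor2}.

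\begin{thebibliography}{99}
\bibitem{funnel} A. Makhdoumi, S. Salamatian, N. Fawaz, and M. M\'edard, ``From the information bottleneck to the privacy funnel,'' in \emph{IEEE Information Theory Workshop}, 2014.
\bibitem{perfect} B. Rassouli and D. G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021.
\bibitem{total} B. Rassouli and D. G\"und\"uz, ``Optimal utility-privacy trade-off with total variation distance as a privacy measure,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.
\bibitem{shkel} Y. Y. Shkel, R. S. Blum, and H. V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2, 2021.
\bibitem{mi} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Bounds for privacy-utility trade-off with non-zero leakage,'' arXiv:2201.08738, 2022.
\bibitem{local} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Data disclosure with non-zero leakage and non-invertible leakage matrix,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~17, 2022.
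\bibitem{multi} A. Zamani, P. Sadeghi, and M. Skoglund, ``Privacy-utility trade-offs under multi-level point-wise leakage constraints,'' arXiv:2601.04815, 2026.
\bibitem{source} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Bounds for privacy-utility trade-off with per-letter privacy constraints and non-zero leakage,'' arXiv:2205.04881, 2022.
\bibitem{journal} A. Zamani, T. J. Oechtering, and M. Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' arXiv:2212.12475.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{fsw} G. Flamich, S. M. Sriramu, and A. B. Wagner, ``The redundancy of non-singular channel simulation,'' arXiv:2501.14053, 2025.
\bibitem{ring} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
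\bibitem{fi} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{li} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{sw} S. M. Sriramu and A. B. Wagner, ``Optimal redundancy in exact channel synthesis,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2024.
\bibitem{kpv} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, 2015.
\bibitem{yagi} H. Yagi and T. S. Han, ``Variable-length resolvability for general sources and channels,'' arXiv:1701.08712, 2017.
\bibitem{power} W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy, ``Optimum power control at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
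\bibitem{pool} Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi, ``Bayesian persuasion under ex ante and ex post constraints,'' in \emph{AAAI Conf. Artificial Intelligence}, 2021.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{goldstein} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol.~38, no.~4, 2010.
\bibitem{kmt} J. Koml\'os, P. Major, and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. II,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, 1976.
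\end{thebibliography}
\end{document}
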